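# Globalized Γ-Robustness as a Sum of Largest Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

In globalized Γ-robust optimization, an adversary pays a reserve that depends on how many cost coefficients it raises. For convex reserves, non-negative variables and an interval of admissible budgets, Bärmann, Büsing and Liers (2019) derived a compact linear reformulation. From it they deduced fixed-parameter tractability for 0/1-problems whose nominal version is solvable in polynomial time.

We give short proofs of both results from one observation: once the increments of the reserve are appended to the list of deviations, the adversary just picks the $\bar\Gamma$ largest entries, where $\bar\Gamma$ is the maximal budget. The proofs use no matchings, total unimodularity or duality theorem. They also show that $\lfloor n/2\rfloor+1$ nominal problems suffice for $n$ binary variables, so the exponential dependence on $\bar\Gamma$ disappears. This number is optimal for deterministic algorithms that access the feasible set only through a nominal solver. In that model, the originally stated count $(2\bar\Gamma+1)^{\bar\Gamma}$ needs a correction: it is valid exactly when $n<2(2\bar\Gamma+1)^{\bar\Gamma}$.

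**Keywords:** Globalized Robust Optimization, Budgeted Uncertainty, Combinatorial Optimization, Oracle Complexity

**Mathematics Subject Classification:** 90C17 - 90C11 - 90C27

## 1 Motivation

Suppose that a linear objective $c^Tx$ is to be minimized although its coefficients may exceed their nominal values. The model of Bertsimas and Sim (2003, 2004) protects against any $\Gamma$ such deviations, but says nothing about scenarios with more of them. Globalized robustness, which goes back to Ben-Tal et al. (2006) and was extended by Ben-Tal et al. (2017), replaces a sharp boundary of this kind with a guarantee that weakens gradually. Bärmann et al. (2019) combined the two ideas. Their adversary may choose any budget $\Gamma$ between $\underline\Gamma$ and $\bar\Gamma$, but is charged an *uncertainty reserve* $f(\Gamma)$ for it.

The central results of that paper concern convex reserves. Its Theorem 3.4 is a linear reformulation with $n+\bar\Gamma$ additional variables. To prove it, the adversary's problem is written as an integer program, reduced to bipartite matching, relaxed by total unimodularity and dualized. For binary variables, Theorem 3.6 then locates optimal dual values by an exchange argument and a case analysis of a primal-dual pair. Theorem 3.7 enumerates these values and concludes that the problem is fixed-parameter tractable in $\bar\Gamma$. We know of no other proof of these results.

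Our approach is to charge the adversary $f(\bar\Gamma)$ in advance and to refund each unit of budget that it leaves unused. For convex $f$, the refunds behave exactly like further deviations, so the worst case is a sum of $\bar\Gamma$ largest entries. Such a sum is determined by a single threshold. This gives the following results, where we assume throughout that $f$ is convex and the variables are non-negative.

- Theorems 3.4 and 3.6 of Bärmann et al. (2019) follow under their original hypotheses (Theorems 3.3 and 3.4 below).
- For binary variables, $\lfloor n/2\rfloor+1$ nominal problems suffice (Theorem 3.5). This strengthens the tractability conclusion of their Theorem 3.7 to polynomial time. It requires neither $\underline\Gamma=0$ nor monotonicity of $f$.
- No deterministic algorithm that sees the feasible set only through a nominal solver can always use fewer calls (Theorem 4.1).

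One part of the original statement cannot be retained. Their Theorem 3.7 gives the number of nominal problems as $(2\bar\Gamma+1)^{\bar\Gamma}$, independently of $n$. Our upper bound proves this for $n<2(2\bar\Gamma+1)^{\bar\Gamma}$. For all larger $n$, our lower bound refutes it as a statement about calls to a nominal solver.

Several ingredients are borrowed. The refund argument is an instance of the familiar fact that the max-plus convolution of two concave sequences is obtained by merging their increments. The threshold formula for a sum of largest entries is classical, see Ogryczak and Tamir (2003). Enumerating thresholds is the method of Bertsimas and Sim (2003), who solve the strict Γ-robust problem with $n+1$ nominal problems. Álvarez-Miranda et al. (2013) and Lee and Kwon (2014) lowered this number, and skipping every second threshold is the idea of the latter. Our contributions are the reduction of the globalized model to this setting and the lower bound. We prove everything that we use.

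Among related work, Adelhütte and Liers (2023) extend threshold enumeration to certain non-linear objectives, and Kurtz and Van Parys (2026) study a globalized regret criterion. Buchheim (2020) proves exponential oracle lower bounds for more general uncertainty sets. Tan and Gao (2026) bound from below the size of parameter sets that are fixed in advance for min-max-min problems, whereas our bound allows arbitrary, adaptively chosen cost vectors. Its midpoint argument is modelled on the hiding sets of Kaibel and Weltge (2015).

Section 2 fixes the model, and Section 3 contains the new proofs. Section 4 gives the lower bound, on which none of these proofs depends. Section 5 concludes.

## 2 The Globalized Γ-Robust Counterpart

We write $[n]:=\{1,\dots,n\}$ and $[t]^+:=\max\{t,0\}$. An instance consists of a non-empty feasible set $X\subseteq\mathbb R^n_+$, nominal costs $\underline c\in\mathbb R^n$, maximal deviations $\hat c\in\mathbb R^n_+$, integers $0\le\underline\Gamma\le\bar\Gamma\le n$ and a reserve $f\colon\{0,\dots,\bar\Gamma\}\to\mathbb R$. As $\bar\Gamma=0$ gives the nominal problem, we take $\bar\Gamma\ge1$. The reserve is assumed to be *convex*, which means that its increments $\Delta_\gamma:=f(\gamma)-f(\gamma-1)$ satisfy

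$$\Delta_1\le\Delta_2\le\dots\le\Delta_{\bar\Gamma}.$$

The adversary chooses an integer $\Gamma\in[\underline\Gamma,\bar\Gamma]$, pays $f(\Gamma)$ and raises up to $\Gamma$ coefficients within their intervals $[\underline c_i,\underline c_i+\hat c_i]$. Since $\hat c_ix_i\ge0$, it loses nothing by setting exactly $\Gamma$ coefficients to their upper bounds. The worst-case cost of $x$ is therefore

$$\operatorname{grob}(x)=\underline c^Tx+\max_{\substack{I\subseteq[n]\\ \underline\Gamma\le|I|\le\bar\Gamma}}\Big\{\sum_{i\in I}\hat c_ix_i-f(|I|)\Big\}.\tag{1}$$

As in Model (10) of Bärmann et al. (2019), the set $I$ may contain indices with $\hat c_i=0$.

The *globalized Γ-robust counterpart* is $\min_{x\in X}\operatorname{grob}(x)$. By a *nominal problem* we mean any problem $\min_{x\in X}w^Tx$ with a fixed cost vector $w$.

## 3 Convex Uncertainty Reserves

Let $N:=n+\bar\Gamma-\underline\Gamma$, and append the increments of the reserve to the deviations:

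$$z(x):=\big(\hat c_1x_1,\dots,\hat c_nx_n,\ \Delta_{\underline\Gamma+1},\dots,\Delta_{\bar\Gamma}\big)\in\mathbb R^N.$$

Note that $N\ge\bar\Gamma$. For $z\in\mathbb R^N$, let $\operatorname{top}(z)$ be the sum of the $\bar\Gamma$ largest entries of $z$. The following lemma is the key step.

**Lemma 3.1.** *For every $x\in X$, we have $\operatorname{grob}(x)=\underline c^Tx+\operatorname{top}(z(x))-f(\bar\Gamma)$.*

*Proof.* A choice of $\bar\Gamma$ entries of $z(x)$ consists of a set $I\subseteq[n]$ and $\bar\Gamma-|I|$ of the $\bar\Gamma-\underline\Gamma$ increments. Such a choice exists exactly when $\underline\Gamma\le|I|\le\bar\Gamma$. Given $I$, it is best by convexity to take the last $\bar\Gamma-|I|$ increments, and these sum to $f(\bar\Gamma)-f(|I|)$. Maximizing over $I$ and comparing with (1) gives the identity. □

We call $\theta\in\mathbb R$ a *threshold* of $z$ if some $\bar\Gamma$ entries of $z$ are at least $\theta$ and all remaining entries are at most $\theta$. The $\bar\Gamma$-th largest entry is always a threshold.

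**Lemma 3.2.** *For all $z\in\mathbb R^N$ and $\theta\in\mathbb R$, we have $\operatorname{top}(z)\le\bar\Gamma\theta+\sum_{j=1}^N[z_j-\theta]^+$, with equality if $\theta$ is a threshold of $z$.*

*Proof.* Every $J\subseteq[N]$ with $|J|=\bar\Gamma$ satisfies

$$\sum_{j\in J}z_j=\bar\Gamma\theta+\sum_{j\in J}(z_j-\theta)\le\bar\Gamma\theta+\sum_{j=1}^N[z_j-\theta]^+.$$

Equality holds if $z_j\ge\theta$ on $J$ and $z_j\le\theta$ outside $J$. □

Together, the two lemmas give

$$\operatorname{grob}(x)\le F(x,\theta):=\underline c^Tx+\bar\Gamma\theta+\sum_{j=1}^N[z_j(x)-\theta]^+-f(\bar\Gamma),\tag{2}$$

*with equality whenever $\theta$ is a threshold of $z(x)$.* The three theorems of this section all follow from this statement.

### 3.1 The Compact Linear Reformulation

We begin with Theorem 3.4 of Bärmann et al. (2019). The constant $f(0)$, which is left implicit there, does not affect the minimizers.

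**Theorem 3.3.** *Let $X\subseteq\mathbb R^n_+$ and let $f$ be convex. Then the globalized Γ-robust counterpart is equivalent to*

$$\begin{aligned}
\min\quad&\underline c^Tx+\sum_{\gamma=1}^{\bar\Gamma}u_\gamma+\sum_{i=1}^nv_i&&&&\text{(3a)}\\
\text{s.t.}\quad&u_\gamma+v_i\ge\hat c_ix_i-\Delta_\gamma&&(\forall\gamma\in[\bar\Gamma])(\forall i\in[n])&&\text{(3b)}\\
&u_\gamma\ge0&&(\forall\gamma=\underline\Gamma+1,\dots,\bar\Gamma)&&\text{(3c)}\\
&v\in\mathbb R^n_+,\quad x\in X.&&&&\text{(3d)}
\end{aligned}$$

*More precisely, for each fixed $x\in X$ the minimum over $(u,v)$ equals $\operatorname{grob}(x)+f(0)$. For any threshold $\theta$ of $z(x)$, it is attained at*

$$v_i=[\hat c_ix_i-\theta]^+,\qquad u_\gamma=\begin{cases}\theta-\Delta_\gamma,&\text{if }\gamma\le\underline\Gamma,\\ [\theta-\Delta_\gamma]^+,&\text{if }\gamma>\underline\Gamma.\end{cases}\tag{4}$$

*Proof.* Let $(u,v)$ be feasible, and let $I=\{i_1,\dots,i_k\}$ attain the maximum in (1). Add Constraints (3b) for the pairs $(1,i_1),\dots,(k,i_k)$. Since $k\ge\underline\Gamma$, all $u_\gamma$ and $v_i$ missing from this sum are non-negative. Hence

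$$\sum_{\gamma=1}^{\bar\Gamma}u_\gamma+\sum_{i=1}^nv_i\ge\sum_{i\in I}\hat c_ix_i-f(k)+f(0),$$

so (3a) is at least $\operatorname{grob}(x)+f(0)$.

The point (4) satisfies the sign constraints. It also satisfies (3b), because $u_\gamma\ge\theta-\Delta_\gamma$ and $v_i\ge\hat c_ix_i-\theta$. Using $[t]^+=t+[-t]^+$, we obtain

$$\sum_{\gamma=1}^{\bar\Gamma}u_\gamma=\bar\Gamma\theta-f(\bar\Gamma)+f(0)+\sum_{\gamma=\underline\Gamma+1}^{\bar\Gamma}[\Delta_\gamma-\theta]^+.$$

Its objective value is thus $F(x,\theta)+f(0)$, which equals $\operatorname{grob}(x)+f(0)$ by (2). □

One can also linearize (2) directly, using a free variable $\theta$ and variables $s_j\ge0$ with $\theta+s_j\ge z_j(x)$ for $j\in[N]$. This replaces the $n\bar\Gamma$ constraints (3b) by $N\le n+\bar\Gamma$ constraints.

### 3.2 Dual Values for a Fixed 0/1-Solution

Formula (4) also yields Theorem 3.6 of Bärmann et al. (2019). We include it for completeness, although our algorithm does not need it.

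**Theorem 3.4.** *Let $\underline\Gamma=0$ and let $f$ be convex and non-decreasing. Fix $x\in X\subseteq\{0,1\}^n$, and number the coordinates such that $\hat c_1x_1\ge\dots\ge\hat c_nx_n$. Then Problem (3) with this fixed $x$ has an optimal solution in which, for all $\gamma\in[\bar\Gamma]$,*

$$u_\gamma\in U_\gamma:=\{0\}\cup\bigcup_{k=1}^{\bar\Gamma}\Big\{[\hat c_k-\Delta_\gamma]^+,\ [\hat c_k-\Delta_\gamma]^+-[\hat c_k-\Delta_k]^+\Big\}.$$

*Proof.* Put $a_i:=\hat c_ix_i$. The indices $\gamma\in[\bar\Gamma]$ with $a_\gamma>\Delta_\gamma$ form an initial segment $1,\dots,k$, possibly with $k=0$. Hence $a_1,\dots,a_k,\Delta_{k+1},\dots,\Delta_{\bar\Gamma}$ are $\bar\Gamma$ largest entries of $z(x)$. A threshold $\theta$ is given by $a_1$ if $k=0$, by $a_{\bar\Gamma}$ if $k=\bar\Gamma$, and by $\max\{a_{k+1},\Delta_k\}$ otherwise. Take $u_\gamma=[\theta-\Delta_\gamma]^+$ as in (4).

If $\theta=a_j$ for some $j\le\bar\Gamma$, then $\theta\in\{0,\hat c_j\}$, so $u_\gamma$ is $0$ or $[\hat c_j-\Delta_\gamma]^+$. Otherwise $\theta=\Delta_k$, and $a_k>\Delta_k\ge0$ forces $\hat c_k=a_k>\Delta_k$. Then $u_\gamma=0$ for $\gamma\ge k$, while for $\gamma<k$ we have $u_\gamma=\Delta_k-\Delta_\gamma=[\hat c_k-\Delta_\gamma]^+-[\hat c_k-\Delta_k]^+$. □

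Each $U_\gamma$ has at most $2\bar\Gamma+1$ elements, which is the origin of the count $(2\bar\Gamma+1)^{\bar\Gamma}$. However, the numbering of the coordinates depends on $x$, and so do the sets $U_\gamma$. They are therefore not available for enumeration before an optimal $x$ is known.

### 3.3 A Single Parameter for 0/1-Problems

For binary variables, tractability can be read off from (2). The function $F(\cdot,\theta)$ is a sum of functions of single coordinates, so it is affine on $\{0,1\}^n$, and minimizing it over $X$ is a nominal problem. Moreover, every $z(x)$ has one of its own entries as a threshold. It is thus enough to try the at most $2n+1$ values

$$\theta\in\{0,\hat c_1,\dots,\hat c_n,\Delta_{\underline\Gamma+1},\dots,\Delta_{\bar\Gamma}\}.$$

This already proves that linearly many nominal problems suffice. Sorting the candidates and skipping every second one, as Lee and Kwon (2014) do for the strict counterpart, gives the best possible number.

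**Theorem 3.5.** *Let $X\subseteq\{0,1\}^n$ and let $f$ be convex. Then the globalized Γ-robust counterpart can be solved by means of at most $\lfloor n/2\rfloor+1$ nominal problems, each with a cost vector $w$ satisfying $\underline c\le w\le\underline c+\hat c$. In particular, for rational data it is solvable in polynomial time whenever these nominal problems are, even if $\underline\Gamma$, $\bar\Gamma$ and the values of $f$ are part of the input.*

*Proof.* If $\underline\Gamma<\bar\Gamma$ and $\Delta_{\underline\Gamma+1}<0$, any set $I$ of size $\underline\Gamma$ in (1) is improved by adding an index. We can then increase $\underline\Gamma$ by one without changing $\operatorname{grob}$. Repeating this, we may assume that $z(x)\ge0$.

Sort the entries of $z(1,\dots,1)$ as $d_1\ge\dots\ge d_N$, put $d_j:=0$ for $j>N$, and let

$$\Theta:=\{d_{\bar\Gamma+1+2t}\mid t=0,\dots,\lfloor n/2\rfloor\}.$$

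We claim that $\Theta$ contains a threshold of $z(x)$ for every $x\in X$. Call a position of the sorted list *active* if it holds an increment or a deviation $\hat c_i$ with $x_i=1$. Up to order, $z(x)$ arises from $(d_1,\dots,d_N)$ by setting the inactive positions to zero.

*Case 1: At least $\bar\Gamma$ positions are active.* Let $p$ be the $\bar\Gamma$-th of them, so that $\bar\Gamma\le p\le\bar\Gamma+n$. The first $\bar\Gamma$ active entries are at least $d_p$, and all other entries of $z(x)$ are at most $d_{p+1}$. So both $d_p$ and $d_{p+1}$ are thresholds. Taking $t=\lfloor(p-\bar\Gamma)/2\rfloor$ shows that one of them lies in $\Theta$.

*Case 2: Fewer than $\bar\Gamma$ positions are active.* Then $0$ is a threshold. As all $\bar\Gamma-\underline\Gamma$ increments are active, we have $\underline\Gamma\ge1$. Hence $N<\bar\Gamma+n\le\bar\Gamma+1+2\lfloor n/2\rfloor$, which gives $0\in\Theta$.

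By the claim and (2),

$$\min_{x\in X}\operatorname{grob}(x)=\min_{\theta\in\Theta}\ \min_{x\in X}F(x,\theta),$$

and the $x$-part of a minimizing pair on the right is optimal on the left. For $\theta\ge0$ and binary $x_i$, we have $[\hat c_ix_i-\theta]^+=[\hat c_i-\theta]^+x_i$. Up to a known constant, each inner problem is therefore the nominal problem with costs $w_i=\underline c_i+[\hat c_i-\theta]^+$. □

Since $w\ge\underline c$, non-negative nominal costs remain non-negative. The theorem thus covers shortest paths with non-negative arc costs, for example.

## 4 A Matching Lower Bound

We now show that the dependence on $n$ in Theorem 3.5 is unavoidable. An *oracle algorithm* is a deterministic algorithm that knows all data except $X$. It may submit any vector $w\in\mathbb R^n$, chosen in the light of earlier answers, and receives a minimizer of $w^Tx$ over $X$. It must return a minimizer of $\operatorname{grob}$ for every non-empty $X\subseteq\{0,1\}^n$ and every sequence of correct answers. The method of Theorem 3.5 is of this kind, as is any enumeration of precomputed values for $u$.

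**Theorem 4.1.** *Let $n\ge2$, $\underline\Gamma=0$ and $1\le\bar\Gamma\le n$. There are vectors $\underline c$, $\hat c$ and a convex, non-decreasing reserve $f$ with $f(0)=0$ for which every oracle algorithm needs at least $\lfloor n/2\rfloor+1$ calls in the worst case.*

*Proof.* Put $m:=\lfloor n/2\rfloor$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, let $e_0:=0$, and define

$$x^{ij}:=(e_i,e_j)\qquad(0\le i,j\le m).$$

For $i\in[m]$, give coordinates $i$ and $m+i$ nominal cost $-i$ and deviation $2i$. If $n$ is odd, append a coordinate that is zero in all these points and has nominal cost $0$ and deviation $1$.

Let $f(\Gamma):=2m[\Gamma-1]^+$. The first deviation is then free, while each further one costs $2m$ and gains at most $2m$. Therefore

$$\operatorname{grob}(x^{ij})=-i-j+2\max\{i,j\}=|i-j|.$$

Run the algorithm on $X:=\{x^{ij}\mid i\ne j\}$, and suppose that it stops after at most $m$ calls. Say that a query $w$ *exposes* $k\in\{0,\dots,m\}$ if $w^Tx^{kk}<\min_{x\in X}w^Tx$. For $k\ne l$, we have

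$$x^{kk}+x^{ll}=x^{kl}+x^{lk},$$

and both points on the right lie in $X$. So no query exposes two indices, and some index $k$ is never exposed.

All answers received are then also correct for the feasible set $X\cup\{x^{kk}\}$. Given these answers, the algorithm returns the same point for both sets. This point lies in $X$ and has value at least $1$, whereas $\operatorname{grob}(x^{kk})=0$. This is a contradiction. □

The negative nominal costs are not essential. For $m\ge2$, one may use only the indices $i,j\ge1$ and add $m$ to every nominal cost. Then $\operatorname{grob}(x^{ij})=2m+|i-j|$, and the same argument shows that $m$ calls are needed.

**Corollary 4.2.** *Let $1\le\bar\Gamma\le n$. An oracle algorithm that uses at most $(2\bar\Gamma+1)^{\bar\Gamma}$ calls on all 0/1-instances with $n$ variables, budget interval $[0,\bar\Gamma]$ and a convex, non-decreasing reserve exists if and only if $n<2(2\bar\Gamma+1)^{\bar\Gamma}$.*

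*Proof.* The condition is equivalent to $\lfloor n/2\rfloor+1\le(2\bar\Gamma+1)^{\bar\Gamma}$. It is sufficient by Theorem 3.5 and necessary by Theorem 4.1. □

The smallest case in which the original count fails is $\bar\Gamma=1$ and $n=6$, where four calls are needed instead of three.

## 5 Conclusions

For non-negative variables and an interval of budgets, a convex uncertainty reserve amounts to $\bar\Gamma-\underline\Gamma$ additional deviations that are always available to the adversary. Both the compact reformulation of Bärmann et al. (2019) and their description of optimal dual values follow from this observation and the threshold formula. In particular, the $\bar\Gamma$ variables $u_\gamma$ can all be chosen as functions of one number, so there is no need to enumerate them independently. For 0/1-problems, $\lfloor n/2\rfloor+1$ calls to a nominal solver suffice, and no deterministic oracle algorithm does better in the worst case.
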